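# Random Limits of Censoring-Weighted Dimension Reduction with Normal Predictors, and a Correction without Weights

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Inverse censoring probability weighted (ICPW) estimators of the central subspace take their weights from a Cox model, and sensitivity analyses suggest that they tolerate errors in that model. We ask what such an analysis converges to. We consider sufficiently many normal predictors, finite follow-up, polynomial transformations and untruncated weights. Suppose the Cox model is wrong, and the density of the uncensored data satisfies a curvature bound and a mild continuity condition. Then the estimator is inconsistent, unless the limiting Cox coefficient vanishes or spans the central subspace. Under a further tail condition, its part orthogonal to that coefficient converges to a *uniformly random* subspace. This can happen under arbitrarily small departures from the Cox model. If the model is right and its coefficient lies outside the central subspace, the error decays more slowly than every power of the sample size. We then replace the weights by a martingale residual correction. For normal predictors and Cox censoring it gives a root-$n$ estimator without smoothing or bounded weights, and its error is of the order of the departure within the family used for sensitivity analysis.

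**Keywords:** Censored data; Central subspace; Extreme weights; Martingale residual; Model misspecification; Sensitivity analysis

## 1. Introduction

Sufficient dimension reduction summarizes many predictors by a few linear combinations, without modeling how the response depends on them. For a survival time $Y$ and predictors $X\in\mathbb R^p$, the target is the central subspace $\mathcal S$, the smallest subspace with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. Here $P_{\mathcal S}$ is orthogonal projection and $Q_{\mathcal S}=I-P_{\mathcal S}$. With a censoring time $C$, one sees only $\tilde Y=\min(Y,C)$, $\delta=I(Y\le C)$ and $X$. The censoring time has its own central subspace $\mathcal S_C$, and the difficulty is to keep the two apart.

Double slicing (Li et al., 1999) treats $(\tilde Y,\delta)$ as the response, and is valid when $\mathcal S_C\subseteq\mathcal S$ (Cook, 2003). Kernel methods avoid this restriction but need smooth conditional distributions (Xia et al., 2010; Sun et al., 2019; Zhao et al., 2022). Sun et al. also give a version without smoothing, which assumes linearity and covariance conditions within every risk set. Lu and Li (2011) proposed a closed-form alternative: regress powers of $Y$ on $X$ by least squares, with inverse censoring weights from a Cox model. They supported this working model by a sensitivity analysis with normal predictors, in which the censoring law moves gradually from proportional hazards to proportional odds.

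What does that analysis converge to as the sample grows? One expects a fixed subspace, close to $\mathcal S$ when the working model is nearly right. The Cox coefficient itself has such a deterministic limit (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Inverse weights are known to be fragile (Kang and Schafer, 2007; Khan and Tamer, 2010), but the limit theory for heavy weights (Ma and Wang, 2020; Dorn, 2026) assumes a tail index above one. Cox weights grow doubly exponentially in a normal predictor and fall outside that theory.

We give three results, all for normal predictors and finite follow-up. First, under conditions that cover the single-index design of Lu and Li with any of their non-Cox error laws, the estimator is inconsistent. We bound its accuracy by that of a random guess, and under a tail condition we obtain an exactly uniform limit. Second, with a correct Cox model whose coefficient is outside $\mathcal S$, the estimator has no polynomial rate. Third, subtracting a multiple of the censoring martingale residual from $X$ restores the root-$n$ rate under the Cox model, with no smoothness assumption on the survival model.

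Two classical facts lie behind the first result. Sums with slowly varying tails are dominated by their largest terms (Darling, 1952), and weighted least squares fits are averages of fits through $p$ points (Ben-Tal and Teboulle, 1990). The third result uses Gaussian integration by parts (Stein, 1981), as do average derivative and score function methods for uncensored data (Stoker, 1986; Babichev and Bach, 2018). Its Fourier version borrows from Zhu and Zeng (2006).

## 2. Censoring-Weighted Dimension Reduction with Normal Predictors

### 2.1 The estimator and the working model

We observe $n$ independent copies of $(\tilde Y,\delta,X)$, with $p$ fixed, and assume throughout:

- **(A1)** $X\sim N(0,I_p)$ and $C=\min(C_0,\tau)$, where $\tau<\infty$ and $Y\perp\!\!\!\perp C_0\mid X$.
- **(A2)** $Y>0$ has a conditional density $f(y\mid x)$ on $(0,\tau]$, with $P(Y\le\tau)>0$ and $P(Y>\tau\mid X)>0$ almost surely. The function $G(t\mid x)=P(C_0\ge t\mid X=x)$ is continuous in $t\in[0,\tau]$, equals one at $t=0$, and lies in $(0,1)$ for $0<t\le\tau$.

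The matrices estimated below are equivariant under linear changes of the predictors, so the identity covariance only fixes how angles are measured. Nothing is seen after $\tau$, so we take $\mathcal S$ to be the central subspace of $\min(Y,\tau)$. Write $d=\dim\mathcal S\ge1$, $\mathcal L=\mathcal S+\mathcal S_C$ and $\ell=\dim\mathcal L$.

Let $\Delta=I\{C_0<\min(Y,\tau)\}$ indicate censoring before the end of follow-up. Let $\hat\gamma$ and $\hat\Lambda$ be the partial likelihood and Breslow estimators for these events. With $b(y)=(y,\dots,y^h)^\top$, the ICPW matrix is

$$
\hat{\mathbb B}=\Big(\sum_i\hat w_iX_iX_i^\top\Big)^{-1}\sum_i\hat w_iX_i\,b(\tilde Y_i)^\top,\qquad \hat w_i=\delta_i\exp\{\hat\Lambda(\tilde Y_i)e^{\hat\gamma^\top X_i}\}. \tag{1}
$$

Lu and Li use the leading eigenvectors of $\hat{\mathbb B}\hat{\mathbb B}^\top$. We study the whole column space $\hat{\mathcal S}=\mathrm{Span}(\hat{\mathbb B})$, so our lower bounds apply however many of its directions are retained. Their sensitivity analysis uses the family

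$$
G_r(t\mid x)=\{1+r\Lambda(t)e^{\gamma^\top x}\}^{-1/r},\qquad G_0(t\mid x)=\exp\{-\Lambda(t)e^{\gamma^\top x}\}, \tag{2}
$$

in which $r=0$ is the Cox model and $r=1$ is the proportional odds model.

**Lemma 1:** *There are $\gamma^*\in\mathcal L$ and a continuous nondecreasing $\Lambda^*$, zero at $0$ and positive on $(0,\tau]$, such that*
$$|\hat\gamma-\gamma^*|+\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda^*(t)|=O_p(n^{-1/2}).$$
*Moreover:*

*(a) If $G(t\mid x)$ is a strictly decreasing function of $\gamma^\top x$ for each $t\in(0,\tau]$, and $\gamma\notin\mathcal S$, then $\gamma^*\notin\mathcal S$.*

*(b) If $G=G_0$, then $(\gamma^*,\Lambda^*)=(\gamma,\Lambda)$. If $G=G_r$, with $f,\gamma,\Lambda$ fixed, then $|\gamma^*-\gamma|+\sup_t|\Lambda^*(t)-\Lambda(t)|=O(r)$ as $r\to0$.*

The Cox fit is therefore stable under misspecification. The estimator (1) built from it is not.

### 2.2 The limit under a misspecified censoring model

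Put $q(y,x)=f(y\mid x)G(y\mid x)$. When $\gamma^*\ne0$, let $\mathbf e=\gamma^*/|\gamma^*|$ and $Q_{\mathbf e}=I-\mathbf e\mathbf e^\top$. We use the following conditions.

- **(A3)** For some $\kappa\ge1$ and every $y\in(0,\tau]$, the function $\log q(y,x)+(\kappa-1)|x|^2/2$ is finite and convex in $x$.
- **(A4)** The distribution function of $Y$ is Hölder continuous on $[0,\tau]$.
- **(A5)** The gradient $\nabla_x\log q(y,x)$ exists and is bounded. There is a vector $a$ such that, for every $x$ and $y_0>0$, $\nabla_x\log q(y,x+t\mathbf e)\to a$ as $t\to\infty$, uniformly in $y\in[y_0,\tau]$.

Condition (A3) bounds the curvature of $\log q$ from below. The factor $G_r$ has such a bound for every $r>0$, but not for $r=0$ when $\gamma\ne0$. Section 3 gives examples of all three conditions.

**Theorem 1:** *Assume (A1)–(A4), $\gamma^*\ne0$ and $p\ge h+\ell$. Put $k=p-h-\ell+1$.*

*(a) Let $v\in\mathcal S$ be a unit vector at angle $\theta$ to $\gamma^*$. For $0<t<1$, with independent chi-squared variables,*
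$$
\liminf_{n\to\infty}P\big(|v-P_{\hat{\mathcal S}}v|^2\ge t\sin^2\theta\big)\ \ge\ P\Big(\frac{\chi_k^2}{\chi_k^2+\kappa\chi_h^2}\ge t\Big).
$$
*In particular, the ICPW estimator is inconsistent unless $\mathcal S=\mathrm{Span}(\gamma^*)$.*

*(b) If (A5) also holds, then $Q_{\mathbf e}\hat{\mathcal S}$ converges in distribution to a uniformly distributed $h$-dimensional subspace of $\mathbf e^\perp$.*

All proofs are in the Appendix. Part (a) implies

$$
\limsup_{n\to\infty}E|P_{\hat{\mathcal S}}v|^2\le\cos^2\theta+\frac{\kappa h}{p-\ell+1}\sin^2\theta .
$$

For comparison, taking $\mathbf e$ together with $h$ random directions gives $\cos^2\theta+h\sin^2\theta/(p-1)$. So apart from the fitted censoring direction, the estimator improves on guessing by at most a factor of about $\kappa$. In part (b) it does not improve on guessing at all.

The reason is that the weights separate so fast that (1) interpolates the $p$ heaviest observations. Those observations are selected through $Y$ and $\gamma^{*\top}X$, and their other coordinates remain diffuse.

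### 2.3 The rate under a correct censoring model

**Theorem 2:** *Assume (A1), (A2), $G=G_0$ with $\gamma\notin\mathcal S$, and $p\ge h+d+1$. Then $\hat{\mathbb B}$ converges in probability to a matrix with columns in $\mathcal S$. However, for every $\epsilon>0$,*
$$
P\Big(\inf_{v\in\hat{\mathcal S},\,|v|=1}|Q_{\mathcal S}v|\ge n^{-\epsilon}\Big)\to1 .
$$

Thus no direction in $\hat{\mathcal S}$ approaches $\mathcal S$ at a polynomial rate. The theorem needs no condition on the survival model beyond (A2). It shows that the root-$n$ conclusion in Theorem 1 of Lu and Li (2011) does not extend to normal predictors with Cox censoring.

### 2.4 Estimation of the central subspace without weights

The same Cox fit can be used in a different way. Define the censoring martingale residual

$$
M=\Delta-\Lambda^*(\tilde Y)e^{\gamma^{*\top}X}.
$$

We show that, under the Cox model,

$$
E(X-\gamma M\mid\tilde Y,\delta)\in\mathcal S. \tag{3}
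$$

Double slicing therefore becomes exactly valid once $\gamma M$ is subtracted from $X$. The correction has moments of all orders, however small the probability of remaining uncensored.

To cover directions that inverse means miss, take a finite or countable list of bounded functions $\psi_j(\tilde Y,\delta)$ and continuously differentiable functions $\varphi_j(x)$, with

$$\sum_j\|\psi_j\|_\infty^2(\|\varphi_j\|_\infty+\|\nabla\varphi_j\|_\infty)^2<\infty.$$

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, and let $\hat M_i$ be the fitted residuals. Form the matrix $\hat{\mathbb A}$ with columns

$$
\frac1n\sum_{i=1}^n\psi_j(\tilde Y_i,\delta_i)\big\{\varphi_j(X_i)(\hat\Sigma^{-1}X_i-\hat\gamma\hat M_i)-\nabla\varphi_j(X_i)\big\}. \tag{4}
$$

Its population version $\mathbb A$ has columns $E[\psi_j\{\varphi_j(X)(X-\gamma^*M)-\nabla\varphi_j(X)\}]$. Let $\tilde{\mathcal S}$ be spanned by the $d$ leading eigenvectors of $\hat{\mathbb A}\hat{\mathbb A}^\top$.

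Slice indicators $\psi_j$ with $\varphi_j=1$ give corrected double slicing. The *Fourier list* consists of suitably scaled nonzero multiples of the pairs $\psi=\delta I(\tilde Y\le t)$ and $\varphi=\cos(\omega^\top x)$ or $\sin(\omega^\top x)$, over all rational $t$ and $\omega$.

**Theorem 3:** *Under (A1) and (A2), $\|\hat{\mathbb A}-\mathbb A\|=O_p(n^{-1/2})$, and the following hold.*

*(a) If either $G=G_0$ or $\mathcal S_C\subseteq\mathcal S$, then $\mathrm{Span}(\mathbb A)\subseteq\mathcal S$. If in addition $\mathbb A$ has rank $d$, then $\|P_{\tilde{\mathcal S}}-P_{\mathcal S}\|=O_p(n^{-1/2})$.*

*(b) If $G=G_0$, the Fourier list gives rank $d$ for every survival model.*

*(c) Let $G=G_r$, with $f,\gamma,\Lambda$ fixed, and let $\mathbb A$ have rank $d$ at $r=0$. There are $K,r_0>0$ such that, for each $0\le r\le r_0$,*
$$\|P_{\tilde{\mathcal S}}-P_{\mathcal S}\|\le Kr+O_p(n^{-1/2}).$$

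By part (a), with normal predictors and rank $d$, the estimator is valid under the assumption behind double slicing and also under the assumption behind ICPW estimation. In either case, counting the singular values of $\hat{\mathbb A}$ above $n^{-1/4}$ estimates $d$ consistently.

## 3. The Sensitivity Analysis Revisited

### 3.1 The single-index design of Lu and Li

Their model (7) has $p=10$, $\beta=(1,1,1,0,\dots,0)^\top$ and

$$
\log Y=m(\beta^\top X)+\varepsilon/4,\qquad m(u)=-2.5+\sin(0.1\pi u)+0.1(u+2)^2,
$$

with extreme value or logistic $\varepsilon$. Censoring follows (2), or a log-normal model, with $\gamma=(1,0,0,-1,0,\dots,0)^\top$. We add a cutoff $\tau$, as their theory requires.

**Corollary 1:** *In this design, for any $\tau$ and $h\le8$, the ICPW estimator is inconsistent for every $r>0$ and under log-normal censoring. For $r=0$ it has no polynomial rate.*

To verify this, write $\log f=\log(4/y)+\rho(z)$, where $z=4(\log y-m)$ and $\rho$ is the log density of $\varepsilon$. Both error laws satisfy $\rho(z)\le z$, $|\rho'(z)|\le1+e^z$ and $|\rho''(z)|\le2e^z$. The second derivative of $\log f$ in the index is $16\rho''m'^2-4\rho'm''$. It is bounded, because $e^z\le\tau^4e^{-4m}$ and both $m''$ and $e^{-4m}(1+m'^2)$ are bounded. Also $f$ is at most a constant times $y^3$, which gives (A4).

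The Hessian of $\log G$ is at least $-\gamma\gamma^\top/(4r)$ under (2) with $r>0$, and at least $-\gamma\gamma^\top$ under log-normal censoring. Hence (A3) holds. Lemma 1(a) gives $\gamma^*\notin\mathcal S$, and Theorem 1 applies. The case $r=0$ is Theorem 2.

### 3.2 A uniform limit under arbitrarily small departures

**Corollary 2:** *Let $\log Y=\beta^\top X+\varepsilon$ with logistic $\varepsilon$. Let $G=G_r$, with $\gamma$ neither parallel nor orthogonal to $\beta$, and let $p\ge h+2$. For every sufficiently small $r>0$, $Q_{\mathbf e}\hat{\mathcal S}$ is asymptotically uniform. For the same data, $\tilde{\mathcal S}$ with the Fourier list has error at most $Kr+O_p(n^{-1/2})$.*

Here $\log f$ and $\log G_r$ have bounded first and second derivatives in $x$, and $Y$ has a bounded density. The gradients converge as in (A5) whenever $\beta^\top\mathbf e\ne0$ and $\gamma^\top\mathbf e\ne0$. By Lemma 1(b), both inequalities hold for small $r$. Theorems 1(b) and 3 complete the verification.

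### 3.3 Other survival models

The curvature bound on $\log f$ holds whenever normal noise enters the indices. Suppose $f(y\mid x)=E f_0(y\mid P_{\mathcal S}x+sZ)$ is positive and finite, where $s>0$, $Z$ is standard normal on $\mathcal S$, and $f_0$ is arbitrary. Then $f(y\mid x)\exp\{|x|^2/(2s^2)\}$ is a mixture of log-convex functions, and so is log-convex. This includes log-normal regression and proportional hazards with a normal frailty.

Condition (A3) does not cover Weibull regression with a linear predictor and no frailty, or model (8) of Lu and Li. Theorem 1 makes no claim about these, although Theorems 2 and 3 apply to them.

## 4. Discussion

With normal predictors, a sensitivity analysis for Cox weights need not be approximating any fixed subspace. In Corollary 2 the Cox fit moves by $O(r)$, while the estimated subspace acquires a uniformly random part. The mechanism extends beyond dimension reduction. Under (A1)–(A3) with $\gamma^*\ne0$, inequality (6) below gives $\max_i\hat w_i/\sum_i\hat w_i\to1$ in probability. Any normalized Cox-weighted average of a bounded function is then asymptotically a single observation.

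Our results are asymptotic, and we report no simulations. They do not contradict the good performance that Lu and Li found for $n\le1200$, and they do not locate the sample size at which it ends. Theorems 1 and 2 concern untruncated weights and unbounded predictors. Theorem 3 uses normality, which is stronger than the usual linearity condition, together with a censoring model. The kernel methods of Section 1 need neither, at the cost of smoothness assumptions and bandwidths. An extension of (3) to elliptical predictors with an unknown radial law would be useful.

## Appendix: Proofs

The letter $K$ denotes constants that may change between occurrences and do not depend on $n$. We write "whp" for "with probability tending to one", $\phi$ for standard normal densities, and $\sigma_{\min}$ for the smallest singular value. Note that $\max_i|X_i|\le K\sqrt{\log n}$ whp.

### A.1 Proof of Lemma 1

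Let $s_m(g,t)=E\{I(\tilde Y\ge t)X^{\otimes m}e^{g^\top X}\}$ for $m=0,1,2$. Let $\nu(t)=P(\Delta=1,\tilde Y\le t)$ and

$$
\Psi(g)=E(\Delta g^\top X)-\int_0^\tau\log s_0(g,t)\,d\nu(t).
$$

By (A2), $\nu$ is continuous and is positive on $(0,\tau]$. Also, $X$ has an almost everywhere positive density on $\{\tilde Y=\tau\}$. The Hessian of $\Psi$ is minus an integral of nonsingular covariance matrices. For each unit vector $g$,

$$\lambda^{-1}\log s_0(\lambda g,t)\ge\lambda^{-1}\log s_0(\lambda g,\tau)\to\infty\qquad(\lambda\to\infty).$$

So $\Psi$ has a unique maximizer $\gamma^*$. Reflecting $X$ in $\mathcal L$ preserves the law of the data, so $\gamma^*\in\mathcal L$. Put $\Lambda^*(t)=\int_0^t d\nu/s_0(\gamma^*,\cdot)$.

The functions defining $s_m$ are products of monotone indicators and a Lipschitz parametric family with a square-integrable envelope. Their empirical means $\hat s_m$ therefore converge at rate $n^{-1/2}$, uniformly in $t\le\tau$ and bounded $g$ (van der Vaart and Wellner, 1996, Section 2.14). On that set $s_0$ is bounded away from zero. The normalized partial likelihood score at $\gamma^*$ is thus $O_p(n^{-1/2})$, and the Hessian converges locally uniformly. Concavity gives $\hat\gamma-\gamma^*=O_p(n^{-1/2})$.

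In $\hat\Lambda(t)=n^{-1}\sum_i\Delta_iI(\tilde Y_i\le t)/\hat s_0(\hat\gamma,\tilde Y_i)$, replacing the denominator by $s_0(\gamma^*,\tilde Y_i)$ costs $O_p(n^{-1/2})$. What remains is a bounded empirical process indexed by $t$. This proves the stated rate. It follows that, uniformly in $t\le\tau$ and $x$,

$$
|\hat\Lambda(t)e^{\hat\gamma^\top x}-\Lambda^*(t)e^{\gamma^{*\top}x}|\le O_p(n^{-1/2})\,e^{K|x|}. \tag{5}
$$

At the sample points the right side is uniformly $O_p(n^{-1/3})$.

(a) Let $W=(Q_{\mathcal S}\gamma)^\top X/|Q_{\mathcal S}\gamma|$. It is standard normal and independent of $(P_{\mathcal S}X,Y\wedge\tau)$. Given this pair, $G(t\mid X)$ is strictly decreasing in $W$. Hence $E(\Delta W)=E[W\{1-G(Y\wedge\tau\mid X)\}]>0$. If $\gamma^*\in\mathcal S$, the same monotonicity gives $E\{WI(\tilde Y\ge t)e^{\gamma^{*\top}X}\}\le0$ for all $t$. Then $\Psi$ has a positive derivative at $\gamma^*$ along $Q_{\mathcal S}\gamma$, a contradiction.

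(b) At $r=0$ we have $d\nu=s_0(\gamma,t)d\Lambda$ and $E(\Delta X)=\int s_1(\gamma,t)d\Lambda$. So $(\gamma^*,\Lambda^*)=(\gamma,\Lambda)$.

The hazard of $G_0$ exceeds that of $G_r$, and the difference integrates to at most $r\Lambda(\tau)^2e^{2\gamma^\top x}$. Given $X=x$, the two censoring times can be coupled so that the observations differ with at most this probability. Consequently, the expectation of any function of the data bounded by $e^{K(1+|X|)}$ changes by $O(r)$. In particular, $s_0$, $s_1$ and $\nabla\Psi$ change by $O(r)$, uniformly near $\gamma$. Local strong concavity at $r=0$ gives $\gamma^*-\gamma=O(r)$. The formula $\Lambda^*(t)=E\{\Delta I(\tilde Y\le t)/s_0(\gamma^*,\tilde Y)\}$ gives the bound for $\Lambda^*$. ∎

### A.2 Diffuse densities

Call a positive function $g$ on $\mathbb R^m$ *diffuse* if $g(z)e^{\kappa|z|^2/2}$ is log-convex.

**Lemma 2:**

*(a) Diffuseness is preserved by translation, rotation, restriction to affine subspaces, and products in separate variables. It is also preserved by mixing and marginalization, when the result is integrable.*

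*(b) If $Z$ has a diffuse density on $\mathbb R^m$, then $\kappa|Z|^2$ is stochastically at least $\chi_m^2$.*

*(c) Let $g$ be diffuse on $\mathbb R$ with $\int g\le1$, and put $\bar F(t)=\int_t^\infty g$. Then $g\le(\kappa/2\pi)^{1/2}$. For $t\ge0$, $\bar F(t)\ge e^{-K(1+t^2)}$ and $g(t)/\bar F(t)\le K(1+t)$.*

*Proof.* (a) The first four operations are immediate. Mixtures of log-convex functions are log-convex by Hölder's inequality, and a marginal is such a mixture. A convex function that is finite almost everywhere is finite everywhere.

(b) The average of $g(z)e^{\kappa|z|^2/2}$ over the sphere of radius $\rho$ extends to an even convex function of $\rho$. It is therefore nondecreasing for $\rho\ge0$. Up to a constant, it is the likelihood ratio of $|Z|$ to $\chi_m/\sqrt\kappa$, which gives the stochastic order.

(c) By convexity, each $t$ has a slope $a_t$ such that $g(t+z)\ge g(t)e^{a_tz-\kappa z^2/2}$ for all $z$. Taking $t=0$ gives $g(z)\ge e^{-K(1+z^2)}$. Integrating over $z\in\mathbb R$ gives $g(t)(2\pi/\kappa)^{1/2}e^{a_t^2/(2\kappa)}\le1$. This bounds $g$ and shows that $|a_t|\le K(1+|t|)$. Integrating over $z>0$ instead gives $\bar F(t)\ge g(t)/\{K(1+t)\}$. ∎

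### A.3 Proof of Theorem 1

*Step 1: the weights separate.* Put $\sigma=|\gamma^*|$, $V=\mathbf e^\top X$ and $\alpha(y)=\sigma^{-1}\log\Lambda^*(y)$. For uncensored subjects, put $T=V+\alpha(Y)$. By (5), their weights satisfy $\hat w_i=\{1+o_p(1)\}\exp(e^{\sigma T_i})$, uniformly in $i$.

On $\{\delta=1\}$, the pair $(Y,X)$ has density $\phi(x)q(y,x)$, which is diffuse in $x$ by (A3). Let $g_y$ be its marginal in $V$. Then $T$ has the diffuse subdensity $g(t)=\int_0^\tau g_y\{t-\alpha(y)\}dy$. Let $\bar F$ be its tail integral.

Order the uncensored subjects by decreasing $T$, and fix $j$. The values $\bar F(T_{(1)}),\dots,\bar F(T_{(j+1)})$ can be coupled to agree whp with the smallest $j+1$ of $n$ uniform variables. Thus $n\bar F(T_{(j+1)})=O_p(1)$, and $\log\{\bar F(T_{(j+1)})/\bar F(T_{(j)})\}$ is asymptotically exponential with mean $1/j$. By Lemma 2(c), whp

$$
K^{-1}\sqrt{\log n}\le T_{(j+1)}\le T_{(1)}\le\alpha(\tau)+\max_i|X_i|\le K\sqrt{\log n}.
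$$

On this range, $\log\bar F$ has Lipschitz constant $K\sqrt{\log n}$. So $T_{(j)}-T_{(j+1)}\ge1/\log n$ whp, and then

$$e^{\sigma T_{(j)}}-e^{\sigma T_{(j+1)}}\ge\sigma e^{\sigma\sqrt{\log n}/K}/\log n.$$

The right side eventually exceeds any multiple of $\log n$. Hence, for every fixed $j$ and $N$,

$$
\min_{i\le j}\hat w_{(i)}\ge n^N\max_{i>j}\hat w_{(i)}\quad\text{whp}. \tag{6}
$$

*Step 2: the fit interpolates.* For $j=1,\dots,p$, let $\mathbb X$ have rows $X_{(j)}^\top$ and let $\mathbb Y$ have rows $b(Y_{(j)})^\top$. Put $\mathbb D=(\mathbb X\mathbf e,\mathbb Y)$, a $p\times(h+1)$ matrix. We claim that whp

$$
\sigma_{\min}(\mathbb X)\ge n^{-K},\qquad\sigma_{\min}(\mathbb D)\ge n^{-K}. \tag{7}
$$

A square standard normal matrix has $P(\sigma_{\min}\le s)\le Ks$. A union bound over all $p$-subsets of the sample gives the first inequality.

By (A4), whp all uncensored times are at least $n^{-K}$ from zero and from each other. Take any $h+1$ uncensored subjects, and consider the determinant with rows $(V_i,b(Y_i)^\top)$. It is affine in the last $V_i$, and its slope is a Vandermonde determinant of size at least $n^{-K}$. Given the times and censoring indicators, the $V_i$ of uncensored subjects are independent with uniformly bounded densities, by Lemma 2. A union bound shows that whp all these determinants have size at least $n^{-K}$. The entries are $O(\sqrt{\log n})$, so the second inequality follows.

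Let $\mathbb B^0=\mathbb X^{-1}\mathbb Y$, which has zero residuals at the top $p$ subjects. Comparing the least squares objective at $\hat{\mathbb B}$ and at $\mathbb B^0$ gives, in Frobenius norm,

$$
\min_{i\le p}\hat w_{(i)}\,\|\mathbb X(\hat{\mathbb B}-\mathbb B^0)\|^2\le n^K\max_{i>p}\hat w_{(i)}.
$$

By (6) and (7), $\|\hat{\mathbb B}-\mathbb B^0\|\le n^{-N}$ whp for every $N$. Meanwhile $(\mathbf e,\mathbb B^0)=\mathbb X^{-1}\mathbb D$ has smallest singular value at least $n^{-K}$. The projections onto the column spaces of $(\mathbf e,\hat{\mathbb B})$ and $(\mathbf e,\mathbb B^0)$ therefore differ by $o_p(1)$. Equivalently,

$$
\|P_{Q_{\mathbf e}\hat{\mathcal S}}-P_{\mathcal E}\|=o_p(1),\qquad\mathcal E=\{z\perp\mathbf e:\ \mathbb Xz\in\mathrm{Span}(\mathbb D)\}. \tag{8}
$$

*Step 3: proof of (a).* We may assume $\sin\theta>0$. Write $v=\mathbf e\cos\theta+u\sin\theta$, where $u\in\mathcal L\cap\mathbf e^\perp$ is a unit vector. Put $\mathcal L'=\mathcal L\cap\{\mathbf e,u\}^\perp$.

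Let $\mathcal F$ be generated by all the $(\tilde Y_i,\delta_i,V_i)$. It determines the ordering and $\mathbb D$. Given $\mathcal F$, the vectors $Q_{\mathbf e}X_{(j)}$ are independent, with densities on $\mathbf e^\perp$ proportional to

$$
\eta\mapsto\phi(\eta)\,q(Y_{(j)},V_{(j)}\mathbf e+\eta). \tag{9}
$$

Since $q$ depends on $x$ only through $P_{\mathcal L}x$, their $\mathcal L^\perp$ components are standard normal and independent of the other components.

Condition further on the $\mathcal L'$ components. The space $\mathrm{Span}(\mathbb D)+\mathbb X\mathcal L'$ has dimension at most $h+\ell-1=p-k$. Choose a $k\times p$ matrix $O$ whose rows are orthonormal and orthogonal to this space. By Lemma 2(a), $c=O\mathbb Xu$ has a diffuse density on $\mathbb R^k$. The restriction $\Xi$ of $O\mathbb X$ to $\mathcal L^\perp$ is a $k\times(p-\ell)$ standard normal matrix, independent of $c$.

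Write $z\in\mathcal E$ as $z_0u+z'+z''$, with $z'\in\mathcal L'$ and $z''\in\mathcal L^\perp$. From $O\mathbb Xz=0$ we get $\Xi z''=-z_0c$, and hence

$$
|z''|^2\ge z_0^2\,c^\top(\Xi\Xi^\top)^{-1}c=z_0^2|c|^2/R .
$$

Here $R$ is independent of $c$ and is chi-squared with $(p-\ell)-k+1=h$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). Since $|P_{\mathcal E}u|^2$ is the supremum of $z_0^2/|z|^2$ over $\mathcal E$,

$$
1-|P_{\mathcal E}u|^2\ge\frac{|c|^2}{|c|^2+R}.
$$

By Lemma 2(b), the right side is stochastically at least $\chi_k^2/(\chi_k^2+\kappa\chi_h^2)$, which has a continuous law. Finally, $\hat{\mathcal S}\subseteq\mathrm{Span}(\mathbf e)\oplus Q_{\mathbf e}\hat{\mathcal S}$. So (8) gives

$$|v-P_{\hat{\mathcal S}}v|^2\ge(1-|P_{\mathcal E}u|^2)\sin^2\theta+o_p(1),$$

which proves (a).

*Step 4: proof of (b).* By the gradient bound in (A5), there is a constant $K_1$ such that $g_y(s)$ lies between $q(y,0)\phi(s)e^{-K_1(1+|s|)}$ and $q(y,0)\phi(s)e^{K_1(1+|s|)}$. Also $0<\int_0^\tau q(y,0)dy<\infty$.

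Given $T=t$, the density of $Y$ is proportional to $g_y\{t-\alpha(y)\}$. Fix $y_1\in(0,\tau)$. Since $\alpha(0+)=-\infty$, we can choose $y_0>0$ with $\alpha(y_0)\le\alpha(y_1)-2K_1-1$. Comparing the integrals over $(0,y_0)$ and $(y_1,\tau)$ gives, for large $t$,

$$
P(Y<y_0\mid T=t)\le K\exp[-t\{\alpha(y_1)-\alpha(y_0)-2K_1\}]\le Ke^{-t}.
$$

So whp all of $Y_{(1)},\dots,Y_{(p)}$ lie in $[y_0,\tau]$. The same bounds give $\log\bar F(t)\sim-t^2/2$. Hence $T_{(j)}/\sqrt{2\log n}\to1$ in probability for $j\le p$, and the same holds for $V_{(j)}$. Since $\mathbb X\mathbf e$ is a column of $\mathbb D$, the distance from $\mathbf 1=(1,\dots,1)^\top$ to $\mathrm{Span}(\mathbb D)$ is $o_p(1)$.

By (A5), $q(y,s\mathbf e+\eta)/q(y,s\mathbf e)\to e^{a^\top\eta}$ as $s\to\infty$, uniformly in $y\in[y_0,\tau]$. The ratio is dominated by $e^{K|\eta|}$. Each law (9) is therefore within $o_p(1)$, in total variation, of the standard normal law on $\mathbf e^\perp$ shifted by $Q_{\mathbf e}a$.

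Let the rows of $O_0$ be an $\mathcal F$-measurable orthonormal basis of $\mathrm{Span}(\mathbb D)^\perp$. Under the approximating law, the restriction of $O_0\mathbb X$ to $\mathbf e^\perp$ is a standard normal $(p-h-1)\times(p-1)$ matrix plus $(O_0\mathbf 1)(Q_{\mathbf e}a)^\top$. The added term is $\mathcal F$-measurable and $o_p(1)$. So the law of this matrix converges in total variation to the standard normal law. Its kernel is $\mathcal E$, and the kernel of a standard normal matrix is uniformly distributed. With (8), this proves (b). ∎

### A.4 Proof of Theorem 2

Let $\tilde{\mathbb B}$ be (1) computed with the true weights $w_i=\delta_i/G(\tilde Y_i\mid X_i)$. We have $E(w\mid Y,X)=I(Y\le\tau)$. By the law of large numbers,

$$\tilde H=n^{-1}\sum_iw_iX_iX_i^\top\to H=E\{I(Y\le\tau)XX^\top\},\qquad \tilde{\mathbb B}\to H^{-1}E\{I(Y\le\tau)Xb(Y)^\top\}.$$

The matrix $H$ is positive definite and block diagonal for $\mathcal S\oplus\mathcal S^\perp$, so the limit has columns in $\mathcal S$. By (5), $\hat{\mathbb B}-\tilde{\mathbb B}=O_p(n^{-1/3})$.

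Let $U$ be the coordinates of $X$ in $\mathcal S$, let $W$ be as in A.1, and let $\xi$ be the coordinates in $\mathcal L^\perp$. Put $\zeta_0=(b(Y)^\top,U^\top)^\top$ and $\zeta=(\zeta_0^\top,W)^\top$.

Choose an event $\mathcal K=\{y_0\le Y\le\tau,\ |U|\le K\}$ of positive probability, with $y_0>0$. The matrix $E(I_{\mathcal K}\zeta_0\zeta_0^\top)$ is positive definite. Indeed, $U$ is normal, $Y$ has a density given $U$, and a nonconstant polynomial takes each value at only finitely many points.

Fix $0<\epsilon<1/12$, and define

$$
\mathcal H=\mathcal K\cap\{n^{1-3\epsilon}\le w\le n^{1-2\epsilon}\}.
$$

Since $E(w)\le1$, we have $P(\mathcal H)\le n^{-1+3\epsilon}$. On $\mathcal K$ and given $(Y,U)$, the restriction on $1/G(Y\mid X)$ confines $W$ to an interval $J$. Its length is fixed and positive, and its midpoint is $O(\log\log n)$. On $J$, $\phi(W)\ge n^{-o(1)}$, and the probability of being uncensored is at least $n^{-1+2\epsilon}$. For any vector $(c_0,c_1)$,

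$$
\int_J(c_0^\top\zeta_0+c_1s)^2ds\ge\frac{(c_0^\top\zeta_0)^2+c_1^2}{K(\log\log n)^2}.
$$

So $nE(I_{\mathcal H}\zeta\zeta^\top)$ has smallest eigenvalue at least $n^{2\epsilon-o(1)}$. On $\mathcal H$ we have $|\zeta|=O(\log\log n)$. By Chebyshev's inequality, $\sum_iI_{\mathcal H_i}\zeta_i\zeta_i^\top$ differs from its mean by $O_p(n^{3\epsilon/2+o(1)})$. Its smallest eigenvalue thus exceeds one whp.

Let $\rho_i$ be the residuals from the weighted regression of $b(Y_i)$ on $(U_i,W_i)$. For a unit vector $c$, $c^\top\rho_i$ is a linear form in $\zeta_i$ whose coefficient vector has norm at least one and does not depend on $i$. Hence $D=\sum_iw_i^2\rho_i\rho_i^\top$ has smallest eigenvalue at least $n^{2-6\epsilon}$ whp.

By partitioned regression, the $\mathcal L^\perp$ block of $\tilde{\mathbb B}$ equals $H_1^{-1}n^{-1}\sum_iw_i\xi_i\rho_i^\top$. Here $H_1$ is a Schur complement in $\tilde H$, so $\|H_1\|=O_p(1)$. Given all the $(U_i,W_i,\tilde Y_i,\delta_i)$, the sum is distributed as $\Xi D^{1/2}$, where $\Xi$ is a $(p-d-1)\times h$ standard normal matrix. Since $p-d-1\ge h$, the block has smallest singular value at least $2n^{-4\epsilon}$ whp. The corresponding block of $\hat{\mathbb B}$ then has smallest singular value at least $n^{-4\epsilon}$.

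Because $\|\hat{\mathbb B}\|=O_p(1)$, whp every $v\in\hat{\mathcal S}$ satisfies $|Q_{\mathcal S}v|\ge n^{-5\epsilon}|v|$. As $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎

### A.5 Proof of Theorem 3

In Hilbert–Schmidt norm, replacing $\hat\Sigma^{-1}X_i-\hat\gamma\hat M_i$ by $X_i-\gamma^*M_i$ in (4) changes $\hat{\mathbb A}$ by $O_p(n^{-1/2})\,n^{-1}\sum_ie^{K|X_i|}$. This follows from Lemma 1, inequality (5) and the summability of the list. What remains is an average of independent terms with mean $\mathbb A$ and finite variance. Thus $\|\hat{\mathbb A}-\mathbb A\|=O_p(n^{-1/2})$.

Suppose a matrix $\mathbb A_0$ has column space $\mathcal S$ and $d$th singular value $\lambda$. The best rank-$d$ approximation to $\hat{\mathbb A}$ is within $2\|\hat{\mathbb A}-\mathbb A_0\|$ of $\mathbb A_0$ in operator norm. Therefore

$$
\|P_{\tilde{\mathcal S}}-P_{\mathcal S}\|\le2\|\hat{\mathbb A}-\mathbb A_0\|/\lambda. \tag{10}
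$$

(a) Let $G=G_0$. Use Lebesgue measure on $\{\delta=1\}$, the measure $d\Lambda$ on $\{\Delta=1\}$, and a unit mass at $\tilde Y=\tau$. The conditional density of $(\tilde Y,\delta)$ given $X=x$ is then $L_1(x)L_2(x)$. The factor $L_1$ is $f(\tilde Y\mid x)$ or $P(Y>\tilde Y\mid x)$, and depends on $x$ only through $P_{\mathcal S}x$. The other factor satisfies

$$
L_2(x)=\exp\{\Delta\gamma^\top x-\Lambda(\tilde Y)e^{\gamma^\top x}\},\qquad\nabla\log L_2=\gamma M .
$$

For $z\perp\mathcal S$, the factor $L_1$ is constant along $z$, and

$$
\partial_z(\phi L_2\varphi)=-\phi L_2\,z^\top\{\varphi(x)(x-\gamma M)-\nabla\varphi(x)\}. \tag{11}
$$

The left side integrates to zero along every line parallel to $z$. Multiply by $L_1\psi$ and integrate over the remaining variables, which is justified by $E(|X|+|M|)<\infty$. This gives $z^\top\mathbb A=0$. The case $\varphi=1$ is (3).

If instead $\mathcal S_C\subseteq\mathcal S$, then $\gamma^*\in\mathcal L=\mathcal S$, and $Q_{\mathcal S}X$ is independent of $(P_{\mathcal S}X,\tilde Y,\delta)$. For $z\perp\mathcal S$, integration by parts gives $E[\psi\{\varphi\,z^\top X-\partial_z\varphi\}]=0$. Again $z^\top\mathbb A=0$. In both cases the rate follows from (10).

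(b) Suppose $z^\top\mathbb A=0$ for the Fourier list. Write $\pi_y(x)=\phi(x)G(y\mid x)$, which is smooth and positive. By (11), for almost every $y\in(0,\tau]$,

$$
\int f(y\mid x)\,\partial_z\{\pi_y(x)e^{i\omega^\top x}\}\,dx=0
$$

for all rational $\omega$, and then for all $\omega$ by continuity. For almost every $y$, both $f\pi_y$ and $f\,\partial_z\pi_y$ are integrable in $x$. Uniqueness of Fourier transforms gives $\partial_z(f\pi_y)=f\,\partial_z\pi_y$ in the sense of distributions. Dividing by $\pi_y$ gives $\partial_zf(y\mid\cdot)=0$. So the conditional law of $\min(Y,\tau)$ is constant along $z$, and $z\perp\mathcal S$ by minimality. With (a), this gives $\mathrm{Span}(\mathbb A)=\mathcal S$.

(c) Let $\mathbb A_r$ be the population matrix under $G_r$. Its integrand has Hilbert–Schmidt norm at most $e^{K(1+|X|)}$, uniformly for small $r$. Lemma 1(b) and the coupling in its proof give $\|\mathbb A_r-\mathbb A_0\|\le Kr$. Apply (10). ∎

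## REFERENCES

Babichev D, Bach F. Slice inverse regression with score functions. *Electronic Journal of Statistics*. 2018; 12:1507–1543.

Ben-Tal A, Teboulle M. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*. 1990; 139:165–170.

Cook RD. Dimension reduction and graphical exploration in regression including survival analysis. *Statistics in Medicine*. 2003; 22:1399–1413.

Darling DA. The influence of the maximum term in the addition of independent random variables. *Transactions of the American Mathematical Society*. 1952; 73:95–107.

Dorn J. How much weak overlap can doubly robust t-statistics handle? 2026; arXiv:2504.13273.

Kang JDY, Schafer JL. Demystifying double robustness. *Statistical Science*. 2007; 22:523–539.

Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*. 2010; 78:2021–2042.

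Li KC, Wang JL, Chen CH. Dimension reduction for censored regression data. *Annals of Statistics*. 1999; 27:1–23.

Lin DY, Wei LJ. The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association*. 1989; 84:1074–1078.

Lu W, Li L. Sufficient dimension reduction for censored regressions. *Biometrics*. 2011; 67:513–523.

Ma X, Wang J. Robust inference using inverse probability weighting. *Journal of the American Statistical Association*. 2020; 115:1851–1860.

Muirhead RJ. *Aspects of Multivariate Statistical Theory*. New York: Wiley; 1982.

Stein CM. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*. 1981; 9:1135–1151.

Stoker TM. Consistent estimation of scaled coefficients. *Econometrica*. 1986; 54:1461–1481.

Struthers CA, Kalbfleisch JD. Misspecified proportional hazard models. *Biometrika*. 1986; 73:363–369.

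Sun Q, Zhu R, Wang T, Zeng D. Counting process-based dimension reduction methods for censored outcomes. *Biometrika*. 2019; 106:181–196.

van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. New York: Springer; 1996.

Xia Y, Zhang D, Xu J. Dimension reduction and semiparametric estimation of survival models. *Journal of the American Statistical Association*. 2010; 105:278–290.

Zhao G, Ma Y, Lu W. Efficient estimation for dimension reduction with censored survival data. *Statistica Sinica*. 2022; 32:2359–2380.

Zhu Y, Zeng P. Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association*. 2006; 101:1638–1651.
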